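\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bz}{\boldsymbol{0}}

\begin{document}
\title{Which Spot Prices Guarantee an Efficient and Robust Equilibrium in the Day-ahead Bidding Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game of Zhao, Yi, Chen, Wu, and Xu, in which $N\ge2$ utilities buy electricity day-ahead as price-takers and settle their mismatch at a spot price that depends on the total mismatch. They showed that bidding the load prediction is the unique pure Nash Equilibrium, efficient, and $(0,N-1)$ fault immune, under a symmetric piece-wise linear price and independent symmetric unimodal errors. We determine all prices with this guarantee. Up to null sets, a locally bounded spread between the spot and day-ahead prices provides it for all such errors if and only if it is odd, and positive and concave on the positive half-line. We also determine all joint error laws for which the guarantee holds under every such price; they include correlated and multi-peak laws. For these prices and laws, the equilibrium is unique even among correlated equilibria, and every coarse correlated equilibrium is efficient. We then drop symmetry. For a piece-wise linear price with positive slopes and premiums, and any finite-variance errors whose sum has a density, there is at most one pure equilibrium. We compute its exact worst-case ratio to the optimal balancing cost, which is below $4/3$. For independent log-concave errors, however skewed, this equilibrium exists.
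\end{abstract}

\section{Introduction}

A utility in a deregulated power system has to buy energy before it knows its net load. It therefore trades twice.
\begin{itemize}
\item Day-Ahead Market: The utility commits to a quantity on the basis of a forecast.
\item Real-Time Market: The remaining mismatch is settled at a spot price, which rises with the total shortage in the market.
\end{itemize}
Every bid shifts the total mismatch, and hence the price faced by all other utilities. The market operator would like a pricing rule under which utilities bid their forecasts, the social cost is minimal, and nobody is hurt by the mistakes of others. Since the operator has limited knowledge of the forecast errors, the rule should work for a whole class of error distributions.

\subsection{Related Work}

The closest work is that of Zhao \emph{et al.}~\cite{zhao}, whose model we use. Consider independent symmetric unimodal errors and an odd non-decreasing spread between the spot and day-ahead prices. Their Theorem~6 shows that bidding the prediction is an efficient Nash Equilibrium. Under differentiability assumptions, it gives uniqueness among pure equilibria for spreads that are \emph{convex} on the positive half-line, and fault immunity for a class of spreads that are \emph{concave} there. The two conditions meet only in the symmetric piece-wise linear price with a jump at the origin. For that price, their Theorem~7 also covers non-negatively correlated Gaussian errors. Asymmetric prices, such as the one fitted to data in~\cite{neupane}, and skewed or multi-peak errors are examined in~\cite{zhao} by simulation only.

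A second line of work concerns the pooling of uncertain resources. Khazaei and Zhao~\cite{kz} analyze a game that amounts to ours with a two-level spot price. They find the only possible pure equilibrium in terms of conditional expectations, give a condition for its existence, and prove efficiency and resistance to collusion. We use their formula in one case of Theorem~\ref{thm:rigid}. Cooperative sharing of imbalance costs at fixed prices is studied in~\cite{ek}. Strategic loads in other two-settlement models are the subject of~\cite{you,capponi}, and~\cite{koumpis} restores truthful reporting by adding a scoring-rule payment. Here the settlement format is kept and only the price curve varies.

Several of our tools come from the general theory of games. Summing first-order conditions over players is classical for Cournot games~\cite{bv}, where hazard-rate conditions are known to give uniqueness under demand uncertainty~\cite{lagerlof}. Uniqueness of correlated equilibrium is known for games with a smooth strictly concave potential~\cite{neyman}; our argument uses no potential. Our treatment of coarse correlated equilibria is a smoothness argument in the sense of Roughgarden~\cite{rough}. Bounding the loss of efficiency through a pointwise inequality follows the practice in selfish routing~\cite{rt,correa}.

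\subsection{Contributions}

We address three questions.
\begin{itemize}
\item Which prices and error laws give uniqueness, efficiency, and fault immunity together?
\item Do other equilibria appear when utilities randomize or correlate their bids?
\item What remains true when prices or errors are asymmetric?
\end{itemize}
Throughout, errors have zero mean and finite variance, and their sum has a density. We call a spread \emph{admissible} if it is odd, and positive and concave on $(0,\infty)$. We also introduce a class of \emph{regular} error laws, which contains both classes treated in~\cite{zhao}.
\begin{itemize}
\item For admissible spreads and regular errors, bidding the prediction is efficient, fault immune, and the unique correlated equilibrium. All coarse correlated equilibria are efficient (Theorem~\ref{thm:main}).
\item Neither class can be enlarged without shrinking the other. Admissibility is already forced by independent uniform errors (Theorem~\ref{thm:converse}).
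\item For independent symmetric unimodal errors, uniqueness among pure equilibria holds for every odd non-decreasing spread that is positive on $(0,\infty)$. The convexity assumed in~\cite{zhao} is not needed (Theorem~\ref{thm:pure}).
\end{itemize}
We then remove symmetry and study pure equilibria.
\begin{itemize}
\item For piece-wise linear prices with positive slopes and premiums, and any joint error law, there is at most one equilibrium. We find its exact worst-case loss of efficiency for every $N$ and every choice of price parameters (Theorem~\ref{thm:poa}).
\item For independent log-concave errors, there is exactly one equilibrium if the spread is strictly increasing, vanishes at zero, grows at most polynomially, and has log-concave magnitude on each side of zero (Theorem~\ref{thm:exist}).
\item Among non-decreasing spreads of polynomial growth that have the sign of the mismatch, exactly the linear and the two-level ones have a fault immune equilibrium for all independent log-concave errors (Theorem~\ref{thm:rigid}).
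\end{itemize}

Sec.~\ref{sec:model} sets up the game. Sec.~\ref{sec:sym} treats symmetric markets and Sec.~\ref{sec:asym} asymmetric ones. Sec.~\ref{sec:num} evaluates the efficiency bound, and Sec.~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{Problem Formulation}\label{sec:model}

We fix one trading hour, $N\ge2$ utilities, and a day-ahead price $p_d>0$ that the utilities take as given.

\subsection{Bids and Load Mismatch}

Utility $i$ has net load $D_i>0$ and prediction $D_i+\epsilon_i$. It buys $D_i+\epsilon_i-\mu_i$ day-ahead, where $\mu_i\in\R$ is its strategy. The profile $\bmu=\bz$ means that everyone bids the prediction. Put
\[
X_i=-\epsilon_i,\qquad S=\sum_iX_i,\qquad \mu=\sum_i\mu_i,\qquad \mu_{-i}=\mu-\mu_i .
\]
The mismatch of utility $i$ is $\mu_i+X_i$, and the market mismatch is $\Delta=\mu+S$. We always assume that $\E X_i=0$, that $\E X_i^2<\infty$, and that $S$ has a density $f$. We write
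\[
e_i(s)=\E[X_i\mid S=s],\qquad \kappa_i(t)=\E[X_i1_{\{S>t\}}]=\int_t^\infty e_i(s)f(s)\,ds,
\]
together with $\kappa(t)=\sum_i\kappa_i(t)=\int_t^\infty sf(s)\,ds$ and $\Phi(x)=\Prob(S\le x)-\frac12$.

\subsection{Spot Pricing Model}

The spot price is $p_s=p_d+g(\Delta)$. The \emph{spread} $g$ is a locally bounded Borel function. We require $\E[(1+|X_i|)|g(m+S)|]<\infty$ for all $i$ and $m$; this is automatic in every theorem except Theorem~\ref{thm:pure}. The piece-wise linear model of~\cite{neupane,zhao} is
\begin{equation}\label{eq:pl}
g(x)=\begin{cases}\alpha_1x+\beta_1,&x>0,\\ 0,&x=0,\\ \alpha_2x-\beta_2,&x<0,\end{cases}
\qquad \alpha_1,\alpha_2,\beta_1,\beta_2>0 .
\end{equation}
In the notation of~\cite{zhao}, the slopes are $\alpha_k=a_kp_d$, and the premiums are $\beta_1=(b_1-1)p_d$ and $\beta_2=(1-b_2)p_d$.

\begin{definition}
A spread is \emph{admissible} if it is odd, and positive and concave on $(0,\infty)$.
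\end{definition}

An admissible spread is non-decreasing and may jump at zero. Examples are \eqref{eq:pl} with $\alpha_1=\alpha_2$ and $\beta_1=\beta_2$, the same price with a symmetric cap and floor, $\sgn(x)|x|^k$ for $0\le k\le1$, and
\[
g_b(x)=\max\{-b,\min\{x,b\}\},\qquad b>0 .
\]

\subsection{Costs and the Bidding Game}

Let $w(x)=xg(x)$ and
\[
G(m)=\E g(m+S),\qquad H_i(m)=\E[X_ig(m+S)],\qquad H=\sum_iH_i .
\]
The \emph{balancing cost} of utility $i$ and the total balancing cost are
\[
c_i(\mu_i,\mu_{-i})=\E[(\mu_i+X_i)g(\Delta)]=\mu_iG(\mu)+H_i(\mu),\qquad
W(\mu)=\E w(\Delta)=\mu G(\mu)+H(\mu).
\]
As in~\cite{zhao}, the loads $D_i$ are treated as constants. The expected per-unit costs used there are $p_d+c_i/D_i$ and $p_d+W/\sum_iD_i$, so we may work with $c_i$ and $W$.

A profile $\bmu^*$ is a \emph{pure Nash Equilibrium} if each $\mu_i^*$ minimizes $c_i(\cdot,\mu_{-i}^*)$. It is \emph{efficient} if $\mu^*$ minimizes $W$. It is \emph{fault immune}, short for $(0,N-1)$ fault immune~\cite{gr}, if
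\[
c_i(\mu_i^*,y)\le c_i(\mu_i^*,\mu_{-i}^*)\qquad\text{for all $i$ and all $y\in\R$.}
\]
Now let $\bmu$ be a random profile, independent of the errors, with integrable costs. It is a \emph{correlated equilibrium} if
\[
\E c_i(\mu_i,\mu_{-i})\le\E c_i(\tau(\mu_i),\mu_{-i})
\]
for every $i$ and every Borel map $\tau$ for which the cost on the right is integrable. It is a \emph{coarse correlated equilibrium} if this is required only for constant $\tau$. Pure equilibria, and mixed equilibria with integrable costs, are correlated equilibria.

\section{Main Results: Equilibrium Analysis of Symmetric Markets}\label{sec:sym}

\subsection{Error Distributions and the Shape of the Costs}

A random variable is \emph{symmetric unimodal} if it has a finite-valued even density that is non-increasing on $[0,\infty)$. We use a weaker requirement on the joint law.

\begin{definition}
The errors are \emph{regular} if

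(E1) every $\kappa_i$ is even and non-increasing on $[0,\infty)$;

(E2) $\Prob(|S|\le x)/x^2$ is non-increasing on $(0,\infty)$.
\end{definition}

Condition (E1) says that, on average, each error has the sign of the total error, and that shortage and surplus are mirror images. Unimodality of $S$ would make even $\Prob(|S|\le x)/x$ non-increasing, so (E2) leaves room for additional peaks.

\begin{proposition}\label{prop:ex}
The following errors are regular.

(a) $X_i=\sum_{k=1}^KA_{ik}Z_k$, where the $Z_k$ are independent symmetric unimodal and $A_{ik}\sum_jA_{jk}\ge0$ for all $i,k$. This includes independent symmetric unimodal errors.

(b) Jointly Gaussian errors with $\Cov(X_i,S)\ge0$ for all $i$. For Gaussian errors this condition is also necessary.

(c) Exchangeable errors with $f$ even and $f(x)\le2f(y)$ whenever $|y|\le|x|$.

(d) Mixtures of regular laws, provided the variances are finite.
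\end{proposition}

Case (b) allows some negative correlations, and case (c) allows any number of peaks. The next two lemmas drive the analysis.

\begin{lemma}\label{lem:shape}
Let the spread be admissible and the errors regular. Then $G$ is odd and positive on $(0,\infty)$. Each $H_i$ is even, bounded, and non-increasing on $[0,\infty)$. The function $W$ is even and strictly increasing on $[0,\infty)$. If $g$ is not linear and $\kappa_i$ is strictly decreasing on $[0,\infty)$, then so is $H_i$.
\end{lemma}

\begin{lemma}\label{lem:strong}
For any spread and errors, no coalition can lower the sum of its balancing costs by deviating from a profile that is efficient and fault immune. In particular, such a profile is a pure Nash Equilibrium.
\end{lemma}

\subsection{Uniqueness, Efficiency, and Robustness of the Equilibrium}

\begin{theorem}\label{thm:main}
Let the spread be admissible and the errors regular.

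(1) The profile $\bz$ is an efficient and fault immune Nash Equilibrium. No coalition can lower the sum of its balancing costs by deviating from it.

(2) In every coarse correlated equilibrium, $\mu=0$ almost surely and utility $i$ has cost $c_i(0,0)$. Hence every such equilibrium is efficient.

(3) The profile $\bz$ is the only correlated equilibrium.

(4) If $g$ is not linear and every $\kappa_i$ is strictly decreasing on $[0,\infty)$, then $\bz$ is the only coarse correlated equilibrium.
\end{theorem}

\textsf{Remarks:} (i) Statement (4) applies, for instance, to the symmetric case of \eqref{eq:pl} with non-degenerate, non-negatively correlated Gaussian errors. (ii) Linear spreads must be excluded from (4). For $g(x)=x$, playing $\pm(1,-1,0,\dots,0)$ with equal probabilities is a coarse correlated equilibrium, since deviating to a constant $z$ adds $z^2$ to the expected cost.

\subsection{Necessity of the Conditions}

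\begin{theorem}\label{thm:converse}
(1) Let $g$ be locally bounded, Borel, and not almost everywhere zero. Suppose that $\bz$ is a fault immune Nash Equilibrium whenever the errors are independent and uniform on intervals centered at zero. Then $g$ agrees almost everywhere with an admissible spread.

(2) Fix a joint law of the errors. If $\bz$ is efficient and fault immune under every spread $g_b$, $b>0$, then the errors are regular.
\end{theorem}

\textsf{Remarks:} Both statements hold for each fixed $N\ge2$. Statement (1) assumes no symmetry, monotonicity, or continuity of $g$. Under the zero spread every profile is an equilibrium. Thus, up to null sets, $\bz$ is the unique, efficient, and fault immune equilibrium for all independent symmetric unimodal errors \emph{if and only if} the spread is admissible. Likewise, it has these properties under all admissible spreads \emph{if and only if} the errors are regular.

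\subsection{Pure Equilibria without Curvature Conditions}

It is fault immunity that forces concavity. Uniqueness among pure equilibria needs no curvature condition.

\begin{theorem}\label{thm:pure}
Let the errors be independent and symmetric unimodal. Let $g$ be odd, non-decreasing, and positive on $(0,\infty)$, with the integrability required in Sec.~\ref{sec:model}. Then $\bz$ is the unique pure Nash Equilibrium.
\end{theorem}

The existence part is essentially \cite[Theorem~6(1)]{zhao}. The uniqueness part removes the convexity, differentiability, and strict monotonicity assumed in \cite[Theorem~6(2)]{zhao}.

\section{Main Results: Generalization to Asymmetric Markets}\label{sec:asym}

Without symmetry, $\bz$ need not be an equilibrium. We ask whether the equilibrium is still unique and how much efficiency it can lose.

\subsection{Beyond Symmetric Prices and Errors}

For the spread \eqref{eq:pl}, define
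\begin{equation}\label{eq:lambda}
\rho=\min\left\{\frac{\alpha_2\beta_1}{\alpha_1\beta_2},\frac{\alpha_1\beta_2}{\alpha_2\beta_1}\right\},\qquad
\theta=\frac{N+1}{2N},\qquad
\lambda=\left(\frac{1-\theta}{\sqrt{1+\rho}+\sqrt{2\theta\rho}}\right)^2 .
\end{equation}

\begin{theorem}\label{thm:poa}
Let the spread be \eqref{eq:pl}, and let the errors have any joint law allowed in Sec.~\ref{sec:model}.

(1) There is at most one pure Nash Equilibrium. There is one if the errors are exchangeable.

(2) If $\bmu^*$ is a pure Nash Equilibrium, then
\[
W(\mu^*)\le\frac1{1-\lambda}\min_mW(m).
\]

(3) For every $N\ge2$ and all $\alpha_1,\alpha_2,\beta_1,\beta_2>0$, no smaller factor is valid for all error laws.
\end{theorem}

\textsf{Remarks:} The errors may be skewed, multi-peak, and arbitrarily dependent. Since $\theta>\frac12$, we have $\lambda<\frac14$, so the factor is below $4/3$. It approaches $4/3$ as $N\to\infty$ and $\rho\to0$. For a symmetric price, $\rho=1$ and the factor is below $4/(1+2\sqrt2)<1.045$.

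\subsection{Beyond Piece-Wise Linear Prices: Existence for Skewed Errors}

Log-concave densities include skewed families such as the centered exponential and Gumbel laws, and Beta laws with both parameters at least one. We say that $g$ has \emph{polynomial growth} if $|g|$ is bounded by a polynomial.

\begin{theorem}\label{thm:exist}
Let the errors be independent with log-concave densities. Let $g$ be strictly increasing and of polynomial growth, with $g(0)=0$ and with $|g|$ log-concave on each of $(-\infty,0)$ and $(0,\infty)$. Then there is exactly one pure Nash Equilibrium $\bmu^*$. If $|g|$ is concave on both half-lines, then $W(\mu^*)\le\frac{2N}{N+1}\min_mW(m)$.
\end{theorem}

Every spread \eqref{eq:pl} satisfies these assumptions.

\subsection{Limits of Robustness for Skewed Errors}

\begin{theorem}\label{thm:rigid}
Let $g$ be non-decreasing and of polynomial growth, with $xg(x)>0$ for $x\ne0$. A fault immune pure Nash Equilibrium exists for all independent log-concave errors if and only if $g(x)=ax$ for some $a>0$, or $g$ is constant on each of $(-\infty,0)$ and $(0,\infty)$.
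\end{theorem}

\textsf{Remarks:} A linear price works, and so does a pure premium, but their sum does not. In particular, the symmetric piece-wise linear price loses its robustness guarantee for skewed errors, even if we allow equilibria other than $\bz$. This agrees with the small violations seen in the simulations of~\cite{zhao}.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab:poa} evaluates \eqref{eq:lambda} for the two prices simulated in~\cite{zhao}. The asymmetric one has $a_1=0.0034$, $a_2=0.0005$, $b_1=1.2378$, and $b_2=0.6638$. The ratios refer to the balancing cost alone. They also bound the ratios of the full procurement costs, which contain the common positive term $p_d\sum_iD_i$.

\begin{table}[ht]
\centering
\caption{Worst-case ratio $1/(1-\lambda)$ of equilibrium to optimal balancing cost}
\label{tab:poa}
\begin{tabular}{c|cccc}
\hline\hline
Price & $\rho$ & $N=2$ & $N=8$ & $N\to\infty$\\ \hline
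Symmetric & 1 & 1.009 & 1.032 & 1.045\\
Asymmetric & 0.104 & 1.031 & 1.109 & 1.153\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

An operator who wants a unique, efficient, and fault immune equilibrium at the prediction, for all independent symmetric unimodal errors, may use any admissible spread and essentially no other. The guarantee then extends to all regular errors and to correlated play. Under piece-wise linear prices with positive slopes and premiums, asymmetry can destroy exact efficiency, but a pure equilibrium exceeds the optimal balancing cost by less than one third.

Our results for asymmetric markets concern pure equilibria only, and we have not shown that one exists for every error law. We have also considered only single quantity bids by day-ahead price-takers. Mixed equilibria of asymmetric markets and day-ahead market power remain to be studied.

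\begin{thebibliography}{99}
\bibitem{zhao} T.~Zhao, H.~Yi, M.~Chen, C.~Wu, and Y.~Xu, ``Efficient and robust equilibrium strategies of utilities in day-ahead market with load uncertainty,'' arXiv:1909.05578, 2019.
\bibitem{neupane} B.~Neupane, T.~B. Pedersen, and B.~Thiesson, ``Evaluating the value of flexibility in energy regulation markets,'' in \emph{Proc. ACM e-Energy}, 2015, pp. 131--140.
\bibitem{kz} H.~Khazaei and Y.~Zhao, ``Indirect mechanism design for efficient and stable renewable energy aggregation,'' arXiv:1810.02930, 2018.
\bibitem{ek} A.~W. Eriksen and J.~Kazempour, ``Sharing the gains of aggregation: Cooperative imbalance cost allocation,'' arXiv:2609.39398, 2026.
\bibitem{you} P.~You, D.~F. Gayme, and E.~Mallada, ``The role of strategic load participants in two-stage settlement electricity markets,'' in \emph{Proc. IEEE CDC}, 2019, pp. 8416--8422.
\bibitem{capponi} A.~Capponi, G.~Iyengar, B.~Yang, and D.~Bienstock, ``Virtual trading in multi-settlement electricity markets,'' arXiv:2508.11979, 2025.
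\bibitem{koumpis} N.~Koumpis, K.~Kar, L.~Tassiulas, and M.~Zampetakis, ``Restoring incentive compatibility in two-stage energy markets with prosumers,'' arXiv:2606.25910, 2026.
\bibitem{bv} T.~C. Bergstrom and H.~R. Varian, ``Two remarks on Cournot equilibria,'' \emph{Economics Letters}, vol.~19, pp. 5--8, 1985.
\bibitem{lagerlof} J.~N.~M. Lagerl\"of, ``Equilibrium uniqueness in a Cournot model with demand uncertainty,'' \emph{The B.E. Journal of Theoretical Economics}, vol.~6, no.~1, Article 19, 2006.
\bibitem{neyman} A.~Neyman, ``Correlated equilibrium and potential games,'' \emph{International Journal of Game Theory}, vol.~26, pp. 223--227, 1997.
\bibitem{rough} T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{Journal of the ACM}, vol.~62, no.~5, 2015.
\bibitem{rt} T.~Roughgarden and \'E.~Tardos, ``How bad is selfish routing?'' \emph{Journal of the ACM}, vol.~49, no.~2, pp. 236--259, 2002.
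\bibitem{correa} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses, ``A geometric approach to the price of anarchy in nonatomic congestion games,'' \emph{Games and Economic Behavior}, vol.~64, pp. 457--469, 2008.
\bibitem{gr} R.~Gradwohl and O.~Reingold, ``Fault tolerance in large games,'' in \emph{Proc. ACM EC}, 2008, pp. 274--283.
\bibitem{purk} S.~Purkayastha, ``Simple proofs of two results on convolutions of unimodal distributions,'' \emph{Statistics \& Probability Letters}, vol.~39, pp. 97--100, 1998.
\bibitem{anderson} T.~W. Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, pp. 170--176, 1955.
\bibitem{sw} A.~Saumard and J.~A. Wellner, ``Log-concavity and strong log-concavity: A review,'' \emph{Statistics Surveys}, vol.~8, pp. 45--114, 2014.
\bibitem{efron} B.~Efron, ``Increasing properties of P\'olya frequency functions,'' \emph{Annals of Mathematical Statistics}, vol.~36, pp. 272--279, 1965.
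\bibitem{rock} R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\appendices

\section{Summary of tools}

We use three classical facts.

(F1) A sum of independent symmetric unimodal variables is symmetric unimodal (Wintner's theorem; see~\cite{purk}).

(F2) If $Z$ is symmetric unimodal and $\psi\ge0$ is even and non-decreasing on $[0,\infty)$, then $\E\psi(t+Z)$ is non-decreasing in $|t|$~\cite{anderson}.

(F3) Log-concave densities are bounded, decay at least exponentially, and are closed under convolution~\cite{sw}. For independent log-concave $X_1,\dots,X_N$, each $e_i$ is non-decreasing on $\{f>0\}$~\cite{efron}.

We also use two identities. First, let $g$ be non-decreasing, with Stieltjes measure $dg$. At its continuity points, $g(y)=g(0-)+\int(1_{\{x<y\}}-1_{\{x<0\}})\,dg(x)$. Fubini's theorem and $\E X_i=0$ give
\begin{equation}\label{eq:rep}
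G(m)-G(0)=\int[\Phi(x)-\Phi(x-m)]\,dg(x),\qquad H_i(m)=\int\kappa_i(x-m)\,dg(x).
\end{equation}
Second, for any spread and profile, let $d_i(\delta)=c_i(\mu_i+\delta,\mu_{-i})-c_i(\mu_i,\mu_{-i})$. Then
\begin{equation}\label{eq:sum}
\sum_id_i(\delta)=W(\mu+\delta)-W(\mu)+(N-1)\,\delta\,G(\mu+\delta).
\end{equation}

\section{Proofs of the results}

\subsection{Proof of Proposition~\ref{prop:ex}}
\begin{proof}
Suppose that $f$ is even. Then $\kappa$ is even and non-increasing on $[0,\infty)$. Since $\Prob(|S|\le x)=2\Phi(x)$, condition (E2) is equivalent to $xf(x)\le2\Phi(x)$ for almost every $x>0$. This holds if $f(x)\le2f(y)$ whenever $|y|\le|x|$. That gives (E2) in (b) and (c), and by (F1) in (a). It remains to check (E1).

(a) Let $s_k=\sum_jA_{jk}$, so that $S=\sum_ks_kZ_k$. A factor with $s_k=0$ is independent of $S$. Hence
\[
\kappa_i(t)=\sum_{k:\,s_k\ne0}\frac{A_{ik}}{s_k}\,\E[s_kZ_k1_{\{S>t\}}],
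\]
with non-negative coefficients. Fix $k$ and put $V=s_kZ_k$ and $Y=S-V$. If $Y=0$, the expectation is $\kappa(t)$. Otherwise $Y$ is symmetric unimodal and independent of $V$, and the derivative of the expectation in $t$ is
\[
-\int_0^\infty vf_V(v)\,[f_Y(t-v)-f_Y(t+v)]\,dv .
\]
This is odd in $t$ and non-positive for $t>0$.

In (b), $\kappa_i=\kappa\cdot\Cov(X_i,S)/\E S^2$, and $\kappa$ is strictly decreasing on $[0,\infty)$. This gives both directions. In (c), $\kappa_i=\kappa/N$. Finally, $\kappa_i(t)$ and $\Prob(|S|\le x)$ are linear in the joint law, which proves (d).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shape}}
\begin{proof}
By (E1), $\kappa$ is even. Since $\kappa'(t)=-tf(t)$ almost everywhere, $S$ is symmetric and $\Phi$ is odd. By (E2), $\Phi>0$ on $(0,\infty)$, because a zero would force $\Phi$ to vanish from there on.

On $(0,\infty)$ the right derivative of $g$ is non-negative and non-increasing. It therefore equals $a+\nu((x,\infty))$ for some $a\ge0$ and some measure $\nu$ on $(0,\infty)$. Integrating, we get
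\[
g(x)=ax+g(0+)\sgn x+\int g_b(x)\,\nu(db).
\]
The weights are non-negative and not all zero. All terms have the sign of $x$, so by Fubini's theorem $G$, $H_i$, and $W$ decompose in the same way. We examine the three kinds of terms.

For $g(x)=x$, we have $G(m)=m$, $H_i$ is constant, and $W(m)=m^2+\E S^2$. For $g=\sgn$, we have $G=2\Phi$, $H_i=2\kappa_i$, and $W(m)=\E|m+S|$, so $W'=2\Phi$.

For $g=g_b$, write $g_b(y)=\int_{-b}^b(1_{\{x<y\}}-\frac12)\,dx$. Since $\Phi$ is odd and $\kappa_i$ is even,
\[
G(m)=\int_{m-b}^{m+b}\Phi,\qquad H_i(m)=\int_{m-b}^{m+b}\kappa_i .
\]
So $G$ is odd, while $H_i$ and $W$ are even. Let $m>0$. Then $G(m)=\int_{|m-b|}^{m+b}\Phi>0$. Also $H_i'(m)=\kappa_i(m+b)-\kappa_i(|m-b|)\le0$, with strict inequality if $\kappa_i$ is strictly decreasing. Next, $W'=G+mG'+H'$ with $H'(m)=-\int_{m-b}^{m+b}s\,d\Phi(s)$. Integration by parts gives
\begin{equation}\label{eq:Wp}
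W'(m)=2\int_{m-b}^{m+b}\Phi-b\,[\Phi(m+b)+\Phi(m-b)] .
\end{equation}
Put $q=\Phi(m+b)/(m+b)^2>0$. By (E2), $\Phi(x)\ge qx^2$ on $[0,m+b]$.

i) If $m\le b$, oddness of $\Phi$ turns \eqref{eq:Wp} into
\begin{equation}\label{eq:Wp2}
W'(m)=2\int_{b-m}^{b+m}\Phi-b\,[\Phi(b+m)-\Phi(b-m)] .
\end{equation}
Hence $W'(m)\ge q\,(4b^2m+\frac43m^3)-4qb^2m>0$.

ii) If $m>b$, let $I=\int_{m-b}^{m+b}\Phi$. Monotonicity gives $I\ge2b\,\Phi(m-b)$. Moreover,
\[
I\ge\tfrac{2b}3\,q\,(3m^2+b^2)>\tfrac{2b}3\,q\,(m+b)^2=\tfrac{2b}3\,\Phi(m+b).
\]
Writing $2I=\frac12I+\frac32I$ in \eqref{eq:Wp} shows that $W'(m)>0$.

These sign and monotonicity properties pass to the mixture. If $g$ is not linear, then $g(0+)>0$ or $\nu\ne0$, which gives the last claim. Finally, $\kappa_i\ge0$ by (E1), since $\kappa_i(t)\to0$ as $t\to\infty$. So $0\le H_i\le H_i(0)$ by \eqref{eq:rep}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:strong}}
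\begin{proof}
The cost of a coalition $T$ is $W-\sum_{j\notin T}c_j$. When $T$ deviates, $W$ does not decrease, by efficiency. No $c_j$ with $j\notin T$ increases, by fault immunity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
(1) We have $c_i(0,y)=H_i(y)$. By Lemma~\ref{lem:shape}, $\bz$ is efficient and fault immune. Now apply Lemma~\ref{lem:strong}.

(2) The deviation to $0$ has the bounded cost $H_i(\mu_{-i})$. Summing the equilibrium inequalities gives
\[
\E W(\mu)=\sum_i\E c_i(\mu_i,\mu_{-i})\le\sum_i\E H_i(\mu_{-i})\le\sum_iH_i(0)=W(0).
\]
Since $0$ is the only minimizer of $W$, we get $\mu=0$ almost surely. As $G(0)=0$, utility $i$ then pays $H_i(0)=c_i(0,0)$.

(3) By (2), $\mu_{-i}=-\mu_i$ almost surely. Fix $K>0$. Let $\tau(t)=t/2$ for $|t|\le K$ and $\tau(t)=t$ otherwise. This deviation has bounded cost. For $0<|t|\le K$,
\[
c_i(t/2,-t)=-\tfrac t2\,G(\tfrac t2)+H_i(\tfrac t2)<H_i(0),
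\]
and for other $t$ the cost is unchanged. Hence $\Prob(0<|\mu_i|\le K)=0$ for every $K$.

(4) By (2), the deviation to $0$ gives $H_i(0)\le\E H_i(-\mu_i)$. By Lemma~\ref{lem:shape}, $0$ is the only maximizer of $H_i$. So $\mu_i=0$ almost surely.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\begin{proof}
(1) Let $X_1$ be uniform on $[-\delta,\delta]$ and $X_2$ uniform on $[-b,b]$. Let any other errors be uniform on $[-\eta,\eta]$, with sum $Z$. The function $M_b(t)=\frac1{2b}\int_{t-b}^{t+b}g$ is locally Lipschitz, and
\[
c_1(t,y)=\E[(t+X_1)M_b(t+y+X_1+Z)].
\]
By assumption, $c_1(0,y)\le c_1(0,0)\le c_1(t,0)$. Letting $\eta\to0$ gives, for all $t$ and $y$,
\begin{equation}\label{eq:two}
\E[X_1M_b(y+X_1)]\le\E[X_1M_b(X_1)]\le\E[(t+X_1)M_b(t+X_1)] .
\end{equation}

Let $\delta\to0$ in the second inequality. Then $tM_b(t)\ge0$ for all $t$, so $M_b(0)=0$ by continuity. Differentiating $\int_{-b}^bg=0$ in $b$ shows that $g$ is odd almost everywhere. Letting $b\to0$ in $tM_b(t)\ge0$ shows that $g\ge0$ almost everywhere on $(0,\infty)$.

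Now fix $\delta$ and let $k(u)=\max\{\delta^2-u^2,0\}/(4\delta)$. The function $\tilde g_\delta=(k*g)/\int k$ is continuous and odd. Since $-k'(u)=u/(2\delta)$ on $(-\delta,\delta)$, integration by parts gives
\[
\E[X_1M_b(y+X_1)]=\int k(u)M_b'(y+u)\,du=\frac{\int k}{2b}\,[\tilde g_\delta(y+b)-\tilde g_\delta(y-b)] .
\]
The first inequality in \eqref{eq:two} thus reads $\tilde g_\delta(b+y)+\tilde g_\delta(b-y)\le2\tilde g_\delta(b)$, for all $b>0$ and all $y$. So $\tilde g_\delta$ is midpoint concave on $(0,\infty)$, and hence concave there.

As $\delta\to0$, $\tilde g_\delta\to g$ at every Lebesgue point of $g$. A sequence of concave functions with finite limits on a dense subset of an open interval converges on the whole interval to a finite concave function \cite[Theorem~10.8]{rock}. Hence $g$ agrees almost everywhere on $(0,\infty)$ with a concave function. This function is non-negative and not identically zero, so it is positive.

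(2) By \eqref{eq:rep}, under $g_b$ we have $H_i(m)=\int_{-b-m}^{b-m}\kappa_i$, where $\kappa_i$ is continuous. Fault immunity says that $H_i$ is maximal at $0$. Thus $0=H_i'(0)=\kappa_i(-b)-\kappa_i(b)$ for every $b$, and $\kappa_i$ is even. With $K_i(x)=\int_0^x\kappa_i$, maximality becomes $K_i(b+m)+K_i(b-m)\le2K_i(b)$. So $K_i$ is concave on $(0,\infty)$, which proves (E1).

The derivation of \eqref{eq:Wp2} used only (E1). If $\Phi$ is differentiable at $b$, it gives
\[
W'(m)=2m\,[2\Phi(b)-b\Phi'(b)]+o(m)\qquad(m\downarrow0).
\]
Efficiency forces $b\Phi'(b)\le2\Phi(b)$. This holds for almost every $b>0$, and $\Phi$ is absolutely continuous. So $\Phi(x)/x^2$ is non-increasing, which is (E2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pure}}
\begin{proof}
The functions $w$ and $\psi_i(x)=x\,\E g(x+S-X_i)$ are non-negative, even, and non-decreasing on $[0,\infty)$. By (F2), $c_i(t,0)=\E\psi_i(t+X_i)$ is minimal at $t=0$, so $\bz$ is an equilibrium. By (F1) and (F2), $W$ is non-decreasing in $|m|$. By symmetry, $G$ is odd and each $H_i$ is even.

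The density $f$ is the convolution of a bounded density with another density. So it is continuous, and $f(0)>0$ by (F1). The measure $dg$ charges every neighborhood of $0$. By \eqref{eq:rep} and Fatou's lemma,
\begin{equation}\label{eq:Gslope}
\liminf_{\delta\downarrow0}G(\delta)/\delta\ge\int f\,dg>0 .
\end{equation}
As $G$ is non-decreasing, it is positive on $(0,\infty)$.

Next, $H(m)=\int\kappa(x-m)\,dg(x)$, where $\kappa\ge0$ is even and continuously differentiable. For $|m|\le1$ and $|x|\ge3$,
\[
|\kappa'(x-m)|\le(|x|+1)f(|x|-1)\le4\int_{|x|-2}^{|x|-1}sf(s)\,ds\le4[\kappa(x-2)+\kappa(x+2)] .
\]
The right side has the finite $dg$-integral $4[H(2)+H(-2)]$. By dominated convergence, $H$ is differentiable at $0$. Since $H$ is even, $H(\delta)-H(0)=o(\delta)$.

Let $\bmu$ be a pure equilibrium. If $\mu\ne0$, then \eqref{eq:sum} is negative at $\delta=-\mu/2$, which is impossible. So $\mu=0$. Let utility $i$ change its bid by $\delta>0$ in the direction opposite to the sign of $\mu_i$, or in either direction if $\mu_i=0$. Its cost changes by $(\delta-|\mu_i|)G(\delta)+H_i(\delta)-H_i(0)$, which must be non-negative. Summing over $i$ gives
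\[
\sum_i|\mu_i|\le N\delta+\frac{H(\delta)-H(0)}{G(\delta)} .
\]
By \eqref{eq:Gslope}, the right side tends to $0$ as $\delta\downarrow0$. Hence $\bmu=\bz$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:poa}}
\begin{proof}
For $x\ne0$, put
\[
h(x)=\frac{w'(x)+(N-1)g(x)}N=\begin{cases}2\theta\alpha_1x+\beta_1,&x>0,\\ 2\theta\alpha_2x-\beta_2,&x<0.\end{cases}
\]
Since $S$ has no atoms, dominated convergence shows that $G$ is continuous and that $W'(m)=\E w'(m+S)$. The function $m\mapsto\E h(m+S)$ is continuous, strictly increasing, and unbounded in both directions. Let $m^*$ be its unique zero.

(1) At a pure equilibrium, $d_i\ge0$ and $d_i(0)=0$. By \eqref{eq:sum}, $\sum_id_i$ is differentiable at $0$, with derivative $W'(\mu)+(N-1)G(\mu)=N\,\E h(\mu+S)$. This must vanish, so $\mu=m^*$. It also follows that $0\le d_i(\delta)\le\sum_jd_j(\delta)=o(\delta)$.

Suppose that $\bmu$ and $\bmu'$ are both equilibria. Subtracting their functions $d_i$ gives
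\[
(\mu_i-\mu_i')\,[G(m^*+\delta)-G(m^*)]=o(\delta).
\]
For $\delta>0$ the bracket is at least $\min\{\alpha_1,\alpha_2\}\delta$. Hence $\mu_i=\mu_i'$.

For exchangeable errors, $e_i(s)=s/N$. Take $\mu_i=m^*/N$ for all $i$. Then $d_i(\delta)=\E[\phi_\Delta(\delta)-\phi_\Delta(0)]$, where $\phi_x(\delta)=(x/N+\delta)g(x+\delta)$. We claim that
\[
\phi_x(\delta)\ge\phi_x(0)+\delta h(x)\qquad\text{whenever }x\ne0\text{ and }x+\delta\ne0 .
\]
Let $x>0$; the case $x<0$ is the mirror image. On $\delta>-x$, $\phi_x$ is a convex quadratic with $\phi_x'(0)=h(x)$, so the claim holds. For $\delta<-x$, the left side is positive, while the right side is less than $xg(x)/N-xh(x)<0$. Taking expectations gives $d_i(\delta)\ge\delta\,\E h(\Delta)=0$.

(2) Let $\ell_k=\beta_k/\alpha_k$ and $\rho'=\ell_1/\ell_2$, so that $\rho'\ge\rho$. Fix $\delta>0$ and set
\[
\gamma=\min\{\delta/\theta,\ \delta+\delta^2/\ell_2\}\ge\delta,\qquad
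F(x)=w(x-\delta)-(1-\lambda)w(x)+\gamma h(x).
\]
We show that $F(x)\ge0$ for all $x\ne0$.

i) For $x<0$, expansion gives
\begin{equation}\label{eq:Fneg}
F(x)=\lambda w(x)+2\alpha_2|x|(\delta-\theta\gamma)+\beta_2(\delta+\delta^2/\ell_2-\gamma),
\end{equation}
and each term is non-negative.

ii) For $0<x<\delta$, we have $\gamma h(x)\ge xg(x)=w(x)$ and $w(x-\delta)\ge0$.

iii) For $x\ge\delta$, expansion gives
\[
F(x)=\lambda w(x)+2\alpha_1x(\theta\gamma-\delta)+\alpha_1\delta^2+\beta_1(\gamma-\delta).
\]
If $\gamma=\delta/\theta$, each term is non-negative. If $\gamma=\delta+\delta^2/\ell_2$, then the inequality of arithmetic and geometric means, applied to each of the first two brackets, gives
\begin{align}
\frac{F(x)}{\alpha_1}&=\big[\lambda x^2+(1+\rho')\delta^2\big]+x\Big[\lambda\ell_1+\frac{2\theta\delta^2}{\ell_2}\Big]-2(1-\theta)x\delta\notag\\
&\ge2x\delta\Big[\sqrt\lambda\big(\sqrt{1+\rho'}+\sqrt{2\theta\rho'}\big)-(1-\theta)\Big]\ge0 .\label{eq:Fpos}
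\end{align}

Since $\E h(m^*+S)=0$, the inequality $\E F(m^*+S)\ge0$ reads $W(m^*-\delta)\ge(1-\lambda)W(m^*)$. Reversing the signs of all mismatches exchanges the indices $1$ and $2$ in \eqref{eq:pl} and leaves $\lambda$ unchanged. So the same bound holds for $W(m^*+\delta)$.

(3) By this reflection we may assume that $\rho'=\rho$. Define $F$ as above, now with
\[
\delta=\sqrt{\frac{\lambda\ell_1\ell_2}{2\theta}},\qquad\gamma=\delta+\frac{\delta^2}{\ell_2},\qquad\text{and let}\quad x_0=\delta\sqrt{\frac{1+\rho}\lambda}>\delta .
\]
The expansions above hold for every $\gamma$. By \eqref{eq:Fneg}, $F(0-)=0$. At $x=x_0$ both inequalities in \eqref{eq:Fpos} are equalities, so $F(x_0)=0$.

For $\eta>0$, let $U_\eta$ be uniform on $[x_0,x_0+\eta]$ with probability $p_\eta$, and uniform on $[-\eta,0]$ otherwise. Since $h$ has the sign of its argument, we can choose $p_\eta\in(0,1)$ with $\E h(U_\eta)=0$. As $\eta\to0$, $p_\eta$ tends to $p_0=\beta_2/(\beta_2+h(x_0))>0$.

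Take the exchangeable errors $X_i=(U_\eta-\E U_\eta)/N$. Then $m^*=\E U_\eta$, and by (1) there is an equilibrium with this total. As $\eta\to0$,
\[
W(m^*-\delta)-(1-\lambda)W(m^*)=\E F(U_\eta)\to0,\qquad W(m^*)\to p_0w(x_0)>0 .
\]
Hence $W(m^*)/W(m^*-\delta)\to1/(1-\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}
\begin{proof}
\emph{Derivatives.} By (F3) and $N\ge2$, the density $f$ is continuous, log-concave, and exponentially decaying. On the interval $\{f>0\}$, the $e_i$ are non-decreasing and satisfy $\sum_ie_i(s)=s$. So each is $1$-Lipschitz. Extend them continuously with slope $1/N$ outside this interval; these properties then hold on $\R$. Since $g$ has polynomial growth, we may differentiate \eqref{eq:rep} under the integral:
\begin{equation}\label{eq:der}
G'(m)=\int f(x-m)\,dg(x),\qquad H_i'(m)=\int e_i(x-m)f(x-m)\,dg(x).
\end{equation}
So far we have used only that $g$ is non-decreasing and of polynomial growth.

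On each open half-line, $\log|g|$ is concave and strictly monotone. Hence $g$ is locally Lipschitz there, its right derivative $g'$ is positive, and $g'/g$ is non-increasing and has the sign of $x$. It follows that $r=g/g'$, with $r(0)=0$, is non-decreasing on $\R$. The measure $dg$ is $g'(x)\,dx$ plus a possible atom at $0$. Therefore $r\,dg=g\,dx$ and $G'>0$.

Define the probability measures $\pi_m(dx)=f(x-m)\,dg(x)/G'(m)$. Then $G(m)=G'(m)\int r\,d\pi_m$, and
\[
\frac{\partial c_i}{\partial\mu_i}=G(\mu)+\mu_iG'(\mu)+H_i'(\mu)=G'(\mu)B_i,\qquad
B_i=\int\big[r(x)+\mu_i+e_i(x-\mu_i-\mu_{-i})\big]\,\pi_\mu(dx).
\]

\emph{Best responses.} For $m<m'$ and $x<x'$, log-concavity gives
\[
f(x-m)f(x'-m')\ge f(x'-m)f(x-m').
\]
Thus $\pi_m$ increases with $m$ in the likelihood ratio order, and hence stochastically. The integrand of $B_i$ is non-decreasing in $x$. It is also non-decreasing in $\mu_i$, because $e_i$ is $1$-Lipschitz. So $B_i$ is non-decreasing in $\mu_i$ for fixed $\mu_{-i}$. Consequently, a profile is an equilibrium if and only if $B_i=0$ for all $i$.

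\emph{Uniqueness.} We have $\sum_iB_i=\Psi(\mu)$, where $\Psi(m)=\int[Nr(x)+x]\,\pi_m(dx)$. If $\pi_m=\pi_{m'}$, then $f(\cdot-m)$ and $f(\cdot-m')$ are proportional, because $g'>0$. Being densities, they are then equal, so $m=m'$. Since $Nr(x)+x$ is strictly increasing and the $\pi_m$ are distinct and stochastically ordered, $\Psi$ is strictly increasing. It therefore has at most one zero $m^*$. Given this total, $B_i=0$ forces
\begin{equation}\label{eq:eq}
\mu_i^*=-\int[r(x)+e_i(x-m^*)]\,\pi_{m^*}(dx).
\end{equation}

\emph{Existence.} Let $\Gamma(x)=\int_0^xg$ and $P(m)=W(m)+(N-1)\E\Gamma(m+S)$. By \eqref{eq:der},
\[
P'=NG+mG'+H'=G'\Psi .
\]
Both $w$ and $\Gamma$ are non-negative and tend to infinity with $|x|$. By Fatou's lemma, $P(m)\to\infty$ as $|m|\to\infty$. So $P$ has a minimizer $m^*$, and $\Psi(m^*)=0$. The numbers \eqref{eq:eq} sum to $m^*-\Psi(m^*)=m^*$. They therefore satisfy $B_i=0$ and form an equilibrium.

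\emph{Efficiency.} If $|g|$ is concave on both half-lines, then $t|g(x)|\le|g(tx)|\le|g(x)|$ for $0<t\le1$. Hence $w/2\le\Gamma\le w$, and for every $m$,
\[
\tfrac{N+1}2\,W(m^*)\le P(m^*)\le P(m)\le N\,W(m).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid}}
\begin{proof}
\emph{Sufficiency.} By Lemma~\ref{lem:strong}, it suffices to find an efficient and fault immune profile. For $g(x)=ax$, the profile $\bz$ works, since $c_i(0,y)$ is constant and $W(m)=a(m^2+\E S^2)$.

Now let $g=\beta_1$ on $(0,\infty)$ and $g=-\beta_2$ on $(-\infty,0)$. Choose $s^*$ with $\Prob(S>s^*)=\beta_2/(\beta_1+\beta_2)$. Following~\cite{kz}, take $\mu_i^*=-e_i(s^*)$, so that $\mu^*=-s^*$. The function $W$ is convex and $W'(-s^*)=G(-s^*)=0$, so the profile is efficient. Moreover,
\[
c_i(\mu_i^*,y)=\E\big[(e_i(S)-e_i(s^*))\,g(\mu_i^*+y+S)\big].
\]
By (F3), the first factor is non-negative for $S>s^*$ and non-positive for $S<s^*$. At $y=\mu_{-i}^*$, the second factor takes its largest value for $S>s^*$ and its smallest value for $S<s^*$. This proves fault immunity.

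\emph{Necessity.} For independent log-concave errors, $G$ and $H_i$ are differentiable by \eqref{eq:der}. At a fault immune equilibrium $\bmu$, both partial derivatives of $c_i$ vanish:
\[
G(\mu)+\mu_iG'(\mu)+H_i'(\mu)=0,\qquad\mu_iG'(\mu)+H_i'(\mu)=0 .
\]
Subtracting gives $G(\mu)=0$. Summing the second equation over $i$ then gives $W'(\mu)=0$.

Let $X_2,\dots,X_N$ be independent centered Gaussians with sum $Y$. Put $G_0(u)=\E g(u+Y)$ and $W_0(u)=\E w(u+Y)$. Both are smooth, and $G_0$ is strictly increasing and takes both signs. By varying the mean, we find a Gaussian density $\varphi$ with $\int\varphi G_0=0$.

Let $\xi$ be smooth and compactly supported, with $\int\xi G_0=0$. For small $|\eta|$, the function $\varphi+\eta\xi$ is positive and log-concave, because $(\log\varphi)''$ is a negative constant. Let $U$ be independent of $X_2,\dots,X_N$, with density proportional to $\varphi+\eta\xi$, and set $X_1=U-\E U$. Then $G$ is strictly increasing and vanishes at $\E U$. So the fault immune equilibrium has $\mu=\E U$, and $\E W_0'(U)=W'(\mu)=0$.

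Thus $\int(\varphi+\eta\xi)W_0'=0$ for all small $|\eta|$, and so $\int\xi W_0'=0$. The functional $\xi\mapsto\int\xi W_0'$ therefore vanishes on the kernel of $\xi\mapsto\int\xi G_0$. Hence $W_0'=cG_0$ for some constant $c$.

Convolution with a Gaussian is injective on tempered distributions, since its Fourier transform has no zeros. So $w'=cg$ in the sense of distributions. On each open half-line this reads $w'=cw/x$, whose solutions are the multiples of $|x|^c$. Therefore $g(x)=C_1x^k$ for $x>0$ and $g(x)=-C_2|x|^k$ for $x<0$, with $k=c-1$ and $C_1,C_2>0$. This holds almost everywhere at first. Monotonicity extends it to all $x\ne0$ and gives $k\ge0$. If $k=0$, we are done.

Let $k>0$. By dominated convergence, $c_i(\mu_i,y)/g(y)\to\E[\mu_i+X_i]=\mu_i$ as $y\to\pm\infty$. Since $g(y)\to\pm\infty$ and $c_i(\mu_i,\cdot)$ is bounded above, $\mu_i=0$ for all $i$. In the construction above this gives $\E U=0$, that is, $\int u\,(\varphi+\eta\xi)(u)\,du=0$. The same argument on functionals now yields $u=c'G_0(u)$ for a constant $c'$. By injectivity of the Gaussian convolution, $x=c'g(x)$. So $g$ is linear.
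\end{proof}

\end{document}
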